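\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Predictive rules of polynomial priors have boundedly many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider exchangeable binary trials with prior density \(t^a(1-t)^bP(t)\), where \(P\) is a polynomial of degree \(d\) which does not vanish at the endpoints. The predictive probability of a success is a rational function of the two counts. We show that its numerator and denominator each have at most four linear factors, and that every other irreducible factor has degree at least \(d/C\), for an absolute constant \(C\). The number of factors is therefore bounded over the whole class of priors, which contains all priors of Gnedin's benchmark model. The order of the lower bound is best possible. The proof associates with a factor a sparse linear relation among Beta kernels, whose extent is controlled by a Wronskian argument and by counting lattice points on curves.
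\end{abstract}

\section{Introduction}\label{sec:intro}

The law of an exchangeable binary sequence is encoded in its predictive rule \(\pi(A,B)\), the chance of a success following \(A\) successes and \(B\) failures. The oldest instance is Laplace's formula \((A+1)/(A+B+2)\). Shifting the counts gives the Markov--P\'olya urns, whose Beta priors are characterised by linearity of the prediction \cite{DY}. After ratios of linear forms, the natural candidates for tractable rules are products of simple factors.

Gnedin \cite{Gnedin} obtained a large supply of rational rules by testing newcomers against a benchmark chosen by rank from a finite group of players. The resulting priors, and their Beta tilts, have the form
\begin{equation}\label{eq:prior}
f(t)=t^a(1-t)^bP(t),\qquad a,b>-1,\quad \deg P=d,\quad P(0)P(1)\ne0 .
\end{equation}
He showed that the rule splits into linear factors when \(d\le1\). He also verified by computer algebra that no other probability density \eqref{eq:prior} with \(d\le7\) has this property (\(d\le8\) in another version of \cite{Gnedin}), and conjectured the same for all \(d\).

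Allowing nonlinear factors does produce new product formulas. Let the benchmark be one of five players, with odds \(4:5:4:5:4\) on its rank. Then
\begin{equation}\label{eq:five}
\begin{split}
\pi(A,B)&=\frac{A+1}{A+B+6}\cdot\frac{Q(A+1,B)}{Q(A,B)},\\
Q(A,B)&=(A^2+AB+B^2+6A+6B+11)(A^2+4AB+B^2+9A+9B+12).
\end{split}
\end{equation}
Since \(P\) is at our disposal, one might hope for longer products of quadratics or cubics, or at least for rules whose number of factors grows with \(d\).

In this paper we prove that there are none. For a prior \eqref{eq:prior}, \emph{every} nonlinear irreducible factor of the rule has degree at least \(d/C\), and the total number of factors is bounded by an absolute constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:rule}). In particular, for large \(d\) no choice of \(P\) makes even a single quadratic split off, although a linear factor occurs for every odd \(d\).

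The starting point is that the denominator of the rule defines a curve of degree \(d\) through a triangle of \(d(d+1)/2\) lattice points. This makes the linear factors easy: covering such a triangle by \(d\) lines is the subject of an olympiad problem \cite{IMO}, and the same boundary argument shows that the curve contains at most three lines. Together with the computations of \cite{Gnedin} for \(d\le3\), this confirms the conjecture. Coverings by lines with multiplicities are studied in \cite{BN}.

Our contribution concerns the nonlinear factors. A factor of degree \(k\) yields a sparse polynomial divisible by \((X+Y-1)^{k-1}\). An indecomposable multiple of \(X+Y-1\) with \(N\) terms has extent \(O(N)\), by a theorem of Lebl and Peters \cite{LP} extending \cite{DKR}. Gap theorems based on Wronskians \cite{CGKPS} give \(O(N^2)\). These bounds do not improve with the multiplicity, and since here \(N\ge k^2/2\), they cannot give less than order \(k^2\). We obtain the order \(k\) by a Wronskian argument in which about \(k^2\) relations are treated simultaneously.

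Section~\ref{sec:triangle} states the result and disposes of the linear factors. Section~\ref{sec:relations} introduces the relations and the lattice point estimate, and Section~\ref{sec:wronski} contains the Wronskian bound. The proof is completed in Section~\ref{sec:clusters}, and its sharpness is discussed in Section~\ref{sec:examples}.

\section{The triangle of zeros}\label{sec:triangle}

Let \(f\) be as in \eqref{eq:prior}, with \(d\ge1\). Positivity of \(P\) will not be needed. Write \([u]_j^\uparrow\) and \([u]_j^\downarrow\) for rising and falling factorials, expand \(P(t)=\sum_{j=0}^dc_jt^j(1-t)^{d-j}\), and put
\[
Q(A,B):=\sum_{j=0}^dc_j\,[A+a+1]_j^\uparrow\,[B+b+1]_{d-j}^\uparrow .
\]
The rule is the ratio of the moments \(\int_0^1 t^A(1-t)^Bf(t)\,{\rm d}t\) at \((A+1,B)\) and at \((A,B)\). As in \cite{Gnedin}, the Beta integral gives
\begin{equation}\label{eq:rule}
\pi(A,B)=\frac{A+a+1}{A+B+a+b+d+2}\cdot\frac{Q(A+1,B)}{Q(A,B)}.
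\end{equation}
Irreducibility is always meant over \(\mathbb C\).

\begin{theorem}\label{thm:main}
There is an absolute constant \(C\) such that, for every \(f\) of the form \eqref{eq:prior} with \(d\ge1\),
\begin{enumerate}[label=(\roman*)]
\item \(Q\) has no repeated factor and at most three linear factors;
\item every nonlinear irreducible factor of \(Q\) has degree at least \(d/C\).
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rule}
In lowest terms, the numerator and the denominator of \eqref{eq:rule} each have at most \(C+4\) irreducible factors. At most four of them are linear, and the others have degree at least \(d/C\). For \(d\ge4\) both have a nonlinear factor.
\end{corollary}

\begin{proof}
Only the last claim needs an argument. By (i), \(Q\) has a nonlinear irreducible factor \(G\). Its shifts \(G(A+j,B)\), \(j\in\mathbb Z\), are pairwise non-proportional, since otherwise \(G\) would depend on \(B\) alone and be linear. Among the shifts dividing \(Q\), the one with the least \(j\) survives in the denominator. If \(j\) is the greatest, \(G(A+j+1,B)\) survives in the numerator.
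\end{proof}

From now on we use the coordinates
\[
x=-(A+a+1),\qquad y=-(B+b+1),\qquad z=d-1-x-y,
\]
in which \(Q=(-1)^d\sum_jc_j[x]_j^\downarrow[y]_{d-j}^\downarrow\). Let \(T\) be the set of integer points with \(x,y,z\ge0\).

\begin{lemma}\label{lem:sides}
The polynomial \(Q\) vanishes on \(T\). If \(Q=GH\) and \(\deg G=k\), then the restriction of \(G\) to each of the lines \(x=0\), \(y=0\), \(z=0\) has degree \(k\). Its \(k\) zeros are distinct points of \(T\), and \(H\) does not vanish at them.
\end{lemma}

\begin{proof}
At a point of \(\mathbb Z_{\ge0}^2\) the \(j\)th term of \(Q\) vanishes unless \(x\ge j\) and \(y\ge d-j\), which is impossible in \(T\). On the three lines the coefficients of degree \(d\) are, up to sign, \(P(0)\), \(P(1)\) and the leading coefficient of \(P\). So each restriction of \(Q\) has degree exactly \(d\), with simple zeros at the \(d\) points of \(T\) on that line. The claims about \(G\) and \(H\) follow.
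\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:sides} excludes repeated factors. For \(d\ge2\) it also shows that a linear factor defines a real line meeting all three sides of the triangle. Such a line passes through a vertex, and each vertex lies on only one factor.
\end{proof}

\section{Relations among Beta kernels}\label{sec:relations}

\subsection{Multiplicity}

For \(p=(x,y)\in\mathbb Z_{\ge0}^2\) let \(e_p(t):=t^x(1-t)^y\), and put \(\ell:=X+Y-1\). A polynomial \(\Phi=\sum_p\Phi_pX^xY^y\) divisible by \(\ell^m\) will be called a \emph{relation of multiplicity \(m\)}. Its support is the set \(\{p:\Phi_p\ne0\}\). Polynomials \(E\in\mathbb C[x,y]\) act by
\[
E\cdot\Phi:=\sum_pE(p)\Phi_pX^xY^y=E(X\partial_X,Y\partial_Y)\Phi .
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item If \(\Phi\) has multiplicity \(m\) and \(\deg E=j\le m\), then \(E\cdot\Phi\) has multiplicity \(m-j\).
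\item \(\Phi\) has multiplicity \(m\) if and only if \(\sum_p\Phi_px^ie_p=0\) for \(0\le i<m\).
\item A nonzero relation of multiplicity \(m\) has more than \(m^2/2\) terms.
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(\Phi=\ell^{m'}\Psi\) with \(\ell\nmid\Psi\). If \(E\) has degree \(j\le m'\) and top homogeneous part \(E^*\), then
\[
E\cdot\Phi\equiv[m']_j^\downarrow\,E^*(X,Y)\,\ell^{m'-j}\Psi\pmod{\ell^{m'-j+1}}.
\]
Since \(\ell\nmid E^*\), the exact power of \(\ell\) in \(E\cdot\Phi\) is \(m'-j\). This gives (a) and (b). It also shows that the support lies on no curve of degree at most \(m\), so it has at least \(\binom{m+2}2\) points.
\end{proof}

Part (c) is a special case of a result in \cite{DL}.

\begin{lemma}\label{lem:factor}
If \(G\) is a factor of \(Q\) of degree \(k\ge1\), there is a relation of multiplicity \(k-1\) whose support lies in \(T\cap\{G=0\}\) and meets all three sides of \(T\).
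\end{lemma}

\begin{proof}
Take \(\Phi=H\cdot\ell^{d-1}\) with \(H=Q/G\). Its support is \(\{p\in T:H(p)\ne0\}\). Apply Lemmas~\ref{lem:sides} and~\ref{lem:basic}(a).
\end{proof}

\subsection{Clusters}

For finite \(S\subset\mathbb Z_{\ge0}^2\) let \(u(S):=\dim\operatorname{span}\{e_p:p\in S\}\). If \(S\) lies in a square of side \(L\), then \(u(S)\le2L+1\), since after removing a common factor the kernels have degree at most \(2L\). The \emph{diameter} of \(S\) is the larger of the ranges of \(x\) and \(y\).

A \emph{circuit} is a minimal set with linearly dependent kernels. Being equal or lying in a common circuit is an equivalence relation on \(S\), and the spans of its classes are linearly independent (\cite{Oxley}, Chapter~4). We call these classes the \emph{clusters} of \(S\). By Lemma~\ref{lem:basic}(b), the restriction of a relation to a cluster of its support is a relation of the same multiplicity.

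The next lemma is a slightly weaker form of Theorem~2.4 of \cite{LP}, proved by the same device of counting signs.

\begin{lemma}\label{lem:LP}
Every cluster of \(S\) has diameter at most \(2u(S)+2\).
\end{lemma}

\begin{proof}
It suffices to bound the range of \(x\) on a circuit, which has \(N\le u(S)+1\) points. Its relation \(\Phi=\ell\Psi\) may be taken real. The coefficients \(\Phi_i(Y)\), \(\Psi_i(Y)\) of \(X^i\) satisfy \(\Psi_{i-1}=(1-Y)\Psi_i+\Phi_i\). If \(\Psi_i=0\), the terms of \(\Phi\) with \(x\le i\) form a relation. By minimality, therefore, \(\Psi_i\ne0\) for \(\min x\le i<\max x\).

Let \(\sigma_i\) be the number of runs of equal signs among the nonzero coefficients of \(\Psi_i\). Multiplying a nonzero polynomial by \(1-Y\) adds at least one run, as in Descartes' rule. Changing one coefficient removes at most two. Hence \(\sigma_{i-1}\ge\sigma_i+1\{\Psi_i\ne0\}-2N_i\), where \(N_i\) is the number of terms of \(\Phi_i\). Summation over \(i\in\mathbb Z\) gives \(\max x-\min x\le2N\).
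\end{proof}

\subsection{Lattice points}

We need a lattice point bound which depends on the side of the box only through its ratio to the degree. The proof follows the determinant method of Bombieri and Pila \cite{BP}. P\'olya's criterion is used to keep the dependence on the degree quadratic, as in \cite{BCN}.

\begin{lemma}\label{lem:BP}
Let \(e\ge1\) be an integer and \(\varepsilon=8/(3e+9)\). An irreducible curve \(G=0\) of degree \(k>e\) has \(O_e\bigl(k^2(1+D/k)^\varepsilon\bigr)\) integer points in a square of side \(D\).
\end{lemma}

\begin{proof}
We may take \(G\) real, since otherwise B\'ezout's theorem for \(G\) and \(\bar G\) applies. Let \(w_1,\dots,w_q\) be the monomials of degree at most \(e\). Then \(q=\binom{e+2}2\) and \(\sum_i\deg w_i=\frac23eq=\varepsilon\binom q2\).

Along the curve, the derivatives \({\rm d}^jy/{\rm d}x^j\), \({\rm d}^jx/{\rm d}y^j\) and the Wronskians \(W(w_1,\dots,w_j)\), \(j\le q\), are rational functions of degree \(O_e(k)\). No Wronskian vanishes identically, because \(k>e\). Remove from the real curve the zeros of those functions which do not vanish identically, the zeros of \(G_x\), \(G_y\), \(G_x\pm G_y\), and the points on the boundary of the square. This removes \(O_e(k^2)\) points.

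At most \(2m_p\) half-branches leave a point of multiplicity \(m_p\), and \(\sum m_p(m_p-1)\le k^2\). So \(O_e(k^2)\) open arcs remain in the square. After exchanging the coordinates if necessary, each is a graph \(y=\varphi(x)\) over an interval \(I\), with \(|\varphi'|<1\). A horizontal or vertical line meets the curve at most \(k\) times, whence \(\sum|I|\le2kD\).

Fix an arc. For \(1\le j<q\) the function \(|\varphi^{(j)}|\) is monotone, and we claim that it is \(O_e(\rho^{1-j})\) at distance \(\rho\) from the ends of \(I\). This holds for \(j=1\). The induction step follows by integrating \(\varphi^{(j)}\) over a length \(\rho/2\) in the direction in which \(|\varphi^{(j)}|\) increases.

Suppose \(q\) integer points of the arc lie over an interval of length \(h\le\rho\), at distance at least \(\rho\) from the ends. By P\'olya's theorem \cite{Polya}, nonvanishing of the Wronskians implies that a nontrivial combination of the \(w_i\) has fewer than \(q\) zeros on the arc. So, with the origin moved to one of the points, \(\det(w_i(p_j))\) is a nonzero integer. The \(j\)th derivative of \(w_i\) along this piece is \(O_e(\rho^{\deg w_i-j})\) for \(j<q\). Passing to divided differences gives
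\[
1\le O_e\Bigl((h/\rho)^{\binom q2}\rho^{\varepsilon\binom q2}\Bigr).
\]
Thus \(h\) is at least of order \(\rho^{1-\varepsilon}\), and for \(\rho\ge1\) there are \(O_e(\rho^\varepsilon)\) integer points at distance between \(\rho\) and \(2\rho\) from the ends. Summing over dyadic \(\rho\), the arc carries \(O_e(1+|I|^\varepsilon)\) points. H\"older's inequality over the arcs finishes the proof.
\end{proof}

\section{A Wronskian bound}\label{sec:wronski}

In this section \(S\subset\mathbb Z_{\ge0}^2\) consists of \(N\) points of an irreducible curve of degree \(k\ge4\), and
\[
k/2\le M\le k,\qquad n:=\lfloor8N/k\rfloor+3k,
\]
with \(M\) an integer. An ordinary Wronskian of \(N\) functions involves \(N-1\) differentiations. We show that \(n\) differentiations are enough to recognise the relations of multiplicity \(M\).

\subsection{The number of differentiations}

Let \(F=\mathbb C(t)\). On \(F[x,y]\) define
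\[
\nabla:=\partial_t+\lambda,\qquad\lambda:=\frac xt-\frac y{1-t},
\]
so that \((g(p)e_p)'=(\nabla g)(p)\,e_p\). The operator \(\nabla\) commutes with multiplication by \(\mathbb C[x,y]\) and preserves vanishing on \(S\). Degrees will refer to \(x,y\).

Let \(R=F\langle\nabla\rangle\) be the ring of linear differential operators; it is a domain with a skew field of fractions \(\mathbb K\). The top form of \(\nabla^jx^i\) is \(\lambda^jx^i\), so these elements are an \(F\)-basis of \(F[x,y]\) compatible with the degree. Hence every \(g\) is uniquely of the form \(\sum_iL_i(x^i)\) with \(L_i\in R\). The largest \(i\) with \(L_i\ne0\) is the \emph{height} of \(g\).

Multiplication by \(E\in\mathbb C[x,y]\) of degree \(\mu\) raises the height by exactly \(\mu\). Indeed, it is \(R\)-linear, and \(Ex^i\) has height \(i+\mu\), because \(\lambda\) divides no nonzero form with constant coefficients.

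We will twice use the following fact. An \(F\)-subspace of \(F^S\) or of \(F[x,y]\) which is stable under \(\partial_t\) is spanned by constant vectors. To see this, differentiate a basis in reduced echelon form.

\begin{lemma}\label{lem:saturation}
Every element of height less than \(M\) agrees on \(S\) with an element of height less than \(M\) and degree less than \(n\).
\end{lemma}

\begin{proof}
\emph{No common factor.} Put \(\theta=8N/k\) and \(s=\lfloor\theta\rfloor+k+1\). The elements of height less than \(m\) and degree less than \(m+s\) form a space of dimension \(ms+\binom{m+1}2\). Let \(J_m\) be the subspace of those vanishing on \(S\), and let \(r_m\le N\) be its codimension.

Fix the largest maximiser \(m\) of \(\theta m-r_m\) in the range \(0\le m\le\lfloor k/4\rfloor\). Since \(\theta\lfloor k/4\rfloor\ge N\), we have \(m\ge1\). Moreover \(r_m-r_{m-\mu}\le\theta\mu\), so
\begin{equation}\label{eq:jump}
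\dim J_m-\dim J_{m-\mu}\ge(s-\theta)\mu>k\mu,\qquad1\le\mu\le m .
\end{equation}
In particular \(J_m\ne0\). Suppose \(E\in\mathbb C[x,y]\), of degree \(\mu\ge1\), divides all elements of \(J_m\). Comparing heights gives \(\mu<m<k\), so \(E\) has at most \(k\mu\) zeros in \(S\) by B\'ezout's theorem. The quotients have height less than \(m-\mu\) and degree less than \(m-\mu+s\), and vanish at the other points of \(S\). Then \(\dim J_m\le\dim J_{m-\mu}+k\mu\), contrary to \eqref{eq:jump}.

The \(R\)-module generated by \(\mathbb C[x,y]J_m\) is an ideal of \(F[x,y]\), stable under \(\partial_t=\nabla-\lambda\). It is thus spanned by polynomials with constant coefficients, and these have no common factor. So it has finite codimension, and contains \(L(1)\) for some nonzero \(L\in R\).

\emph{Full rank.} This step imitates the argument for Davis's theorem on Hilbert functions of points in the plane \cite{Davis}. In \(\mathbb K\otimes_RF[x,y]\), which has the basis \(1,x,x^2,\dots\), let \(V_j\) be the \(\mathbb K\)-span of the products \(Eg\), where \(g\in J_m\), \(E\in\mathbb C[x,y]\) and \(\deg E\le j\). Let \(q-1<m\) be the largest height in \(J_m\). Then \(V_j\) lies in the span of \(1,\dots,x^{q+j-1}\), with some codimension \(\gamma_j\), and \(\gamma_0<q\).

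Multiplication by \(x\) raises the height, so \(V_j+xV_j\ne V_j\) and \(\gamma_{j+1}\le\gamma_j\). By the first step, \(1\in V_j\) for some \(j\). For all large \(j\), then, \(V_j\) contains \(1,\dots,x^{q-1}\) and elements of each height from \(q-1\) to \(q+j-1\). Thus \(\gamma_j\) is eventually zero.

Suppose \(\gamma_{j+1}=\gamma_j\). Then \(V_{j+1}=V_j+xV_j\), and since \(yV_j\subset V_{j+1}\) we get \(V_{j+2}=V_{j+1}+xV_{j+1}\). So \(x\) maps the one-dimensional space \(V_{j+1}/V_j\) onto \(V_{j+2}/V_{j+1}\), and \(\gamma_{j+2}=\gamma_{j+1}\). The sequence is then constant from \(j\) on. It follows that \(\gamma_j\) decreases strictly until it reaches zero.

As \(M\ge2q\), we have \(\gamma_{M-q}=0\). Hence there are \(R\)-independent elements \(g_1,\dots,g_M\), of height less than \(M\), which vanish on \(S\) and have degrees \(n_i\le M-q+m+s-1\le n\).

\emph{Reduction.} Choose such elements with \(n_i\le n\) and \(\sum n_i\) minimal. For \(n'\ge n\) the top forms of the \(\nabla^{n'-n_i}g_i\) are independent over \(F\). Otherwise, take a dependence with coefficients \(f_i\), and an index \(j\) with the largest \(n_j\) subject to \(f_j\ne0\). Replacing \(g_j\) by \(\sum_{f_i\ne0}f_i\nabla^{n_j-n_i}g_i\) would lower its degree and preserve independence.

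These \(M\) top forms therefore span the same space as \(\lambda^{n'-i}x^i\), \(i<M\). So the degree of an element of height less than \(M\) can be lowered, without changing its values on \(S\), as long as that degree is at least \(n\).
\end{proof}

\subsection{Breaking relations}

Let \(\mathcal K\subset\mathbb C^S\) be the space of relations of multiplicity \(M\) supported in \(S\). Say that \(\Phi\in\mathcal K\) \emph{breaks at \(x=i\)} if its part with \(x\le i\) also belongs to \(\mathcal K\). Let \(\rho_i\) be the codimension in \(\mathcal K\) of the relations which break there.

\begin{proposition}\label{prop:break}
We have \(\sum_i\rho_i\le Nn\). The same holds with \(y\) in place of \(x\).
\end{proposition}

\begin{proof}
The vectors \((g(p)e_p)_{p\in S}\), with \(g\) of height less than \(M\), form the smallest \(\partial_t\)-stable subspace \(\mathcal W\subset F^S\) containing \((x^ie_p)_{p\in S}\) for \(i<M\). It has a constant basis, and by Lemma~\ref{lem:basic}(b) its annihilator in \(\mathbb C^S\) is \(\mathcal K\). Put \(r=\dim\mathcal W\), and for \(U\subset S\) let \(r(U)\) be the dimension of the projection of \(\mathcal W\) to \(F^U\). The elements of \(\mathcal K\) supported in \(U\) form a space of dimension \(|U|-r(U)\). With the obvious notation,
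\[
\rho_i=r(S_{x\le i})+r(S_{x>i})-r .
\]

By Lemma~\ref{lem:saturation}, \(\mathcal W\) also has a basis of vectors \(\bigl(x^it^j(1-t)^je_p^{(j)}\bigr)_{p\in S}\) with \(j<n\). By Leibniz's rule, each entry is \(e_p\) times a polynomial in \(t\) of degree at most \(j\). The minor on an \(r\)-subset \(U\) is thus \(w_U\prod_{p\in U}e_p\), with \(\deg w_U\le rn\), and it is nonzero exactly when \(r(U)=r\). The nonzero minors are constant multiples of one another, because \(\mathcal W\) has a constant basis. Comparing their orders at \(t=0\), we see that the sums \(\sum_{p\in U}x\) for any two such sets differ by at most \(rn\).

Choose one set \(U\) greedily in increasing order of \(x\), and another set \(U'\) in decreasing order. Then \(|U_{x\le i}|=r(S_{x\le i})\) and \(|U'_{x>i}|=r(S_{x>i})\), so
\[
\sum_i\rho_i=\sum_i\bigl(|U'_{x>i}|-|U_{x>i}|\bigr)=\sum_{p\in U'}x-\sum_{p\in U}x\le Nn .\qedhere
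\]
\end{proof}

\section{The geometry of clusters}\label{sec:clusters}

\subsection{The size of a cluster}

We recall a standard \emph{separation property}. If two coprime polynomials have degrees \(\nu_1,\nu_2\) and \(p\) is a common zero, then some polynomial of degree at most \(\nu_1+\nu_2-2\) vanishes at all the other common zeros but not at \(p\). The reason is that a complete intersection imposes independent conditions in that degree; see \cite{EGH}.

\begin{proposition}\label{prop:size}
Let \(\Phi\) be a relation of multiplicity \(k-1\ge1\), whose support \(S\) is a single cluster and lies on an irreducible curve of degree \(k\). Then the diameter \(D\) of \(S\) is \(O(k)\).
\end{proposition}

\begin{proof}
Let \(N=|S|\). For \(k\le300\), Lemma~\ref{lem:LP} and Lemma~\ref{lem:BP} with \(e=1\) give \(D\le2N+2=O((1+D)^{2/3})\), so \(D\) is bounded.

Assume \(k>300\) and \(D\ge k\). Put \(\Lambda=C_0(D/k)^{1/15}\). By Lemma~\ref{lem:BP} with \(e=37\), the absolute constant \(C_0\ge10\) can be chosen so that
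\begin{equation}\label{eq:count}
|S\cap Z|\le\tfrac18\Lambda\,\nu^{3/2}k^{1/2}
\end{equation}
for every irreducible curve \(Z\) of degree \(\nu\), \(37<\nu\le k\). In particular \(N\le\Lambda k^2/8\) and \(Nn\le\Lambda^2k^3/4\). Set
\[
\mu=\lfloor k/\Lambda^2\rfloor\le k/100,\qquad M=k-1-\mu,\qquad L=\lceil\Lambda^6k\rceil .
\]

\emph{A few squares and a curve cover \(S\).} By Proposition~\ref{prop:break} there are residues \(i_0,j_0\) modulo \(L\) such that the relations in \(\mathcal K\) breaking at all \(x\equiv i_0\) and all \(y\equiv j_0\) have codimension at most
\[
\frac{2Nn}L\le\frac{k^2}{2\Lambda^4}<\binom{\mu+2}2 .
\]
So there is a nonzero \(E\) of degree at most \(\mu\) for which \(E\cdot\Phi\) breaks at all these places. By Lemma~\ref{lem:basic}(c), each nonzero piece has more than \(k^2/8\) terms. Hence the support of \(E\cdot\Phi\) meets at most \(\Lambda\) of the vertical strips and at most \(\Lambda\) of the horizontal ones. Thus \(E\) vanishes on \(S\setminus\mathcal B\), where \(\mathcal B\) is a union of at most \(\Lambda^2\) squares of side \(L\). We retain only this property of \(E\), and may suppose \(E\) squarefree.

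\emph{A criterion for being near the squares.} Let \(\mathcal B'\) be a union of at most \(\Lambda^2\) squares of side \(L'\ge k\). Suppose \(p\) is in the support of a relation of multiplicity at least \(k/2\), with at most \(37k\) support points outside \(\mathcal B'\). Then \(p\) is within distance \(O(\Lambda^2L')\) of \(\mathcal B'\). Indeed, the kernels of this support span a space of dimension at most \(\Lambda^2(2L'+1)+37k\). By Lemma~\ref{lem:LP}, the cluster of \(p\) in it has diameter \(O(\Lambda^2L')\). That cluster has more than \(k^2/8>37k\) points, so it meets \(\mathcal B'\).

\emph{Smooth points of the curve.} Let \(p\in S\setminus\mathcal B\) be a smooth point of \(E=0\). Let \(E_1\), of degree \(\nu\le\mu\), be the irreducible factor vanishing at \(p\), and put \(S_1=S\cap\{E_1=0\}\). The support of \(\Phi_1=(E/E_1)\cdot\Phi\) contains \(p\) and lies in \(\mathcal B\cup S_1\). If \(\nu\le37\), then \(|S_1|\le37k\) by B\'ezout's theorem, and the criterion applies.

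If \(\nu>37\), then \(|S_1|\le\nu k/8\) by \eqref{eq:count}. Modulo \(E_1\), the polynomials of degree at most \(\lfloor k/8\rfloor+\nu\) have dimension at least \(\nu(\lfloor k/8\rfloor+2)\). So one of them is coprime to \(E_1\) and vanishes on \(S_1\). By the separation property, some polynomial of degree at most \(k/8+2\nu-2\) vanishes on \(S_1\setminus\{p\}\) but not at \(p\). Applying it to \(\Phi_1\) gives a relation of multiplicity at least \(7k/8-3\mu\ge k/2\), whose only support point outside \(\mathcal B\) is \(p\). The criterion applies again.

\emph{Singular points.} Enlarge the squares to side \(O(\Lambda^2L)\), so that they contain all the points just considered. The points of \(S\) still outside are common zeros of \(E\) and of its derivative in a generic direction, which is coprime to \(E\). Each is separated from the others by a polynomial of degree at most \(2\mu\). Applying this polynomial to \(\Phi\), we can use the criterion with the enlarged squares.

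Altogether \(S\) is covered by at most \(\Lambda^2\) squares of side \(O(\Lambda^4L)\), so \(u(S)=O(\Lambda^6L)\). Since \(S\) is a single cluster, Lemma~\ref{lem:LP} gives
\[
D/k=O(\Lambda^{12})=O\bigl((D/k)^{4/5}\bigr),
\]
and \(D/k\) is bounded.
\end{proof}

\subsection{The distance between clusters}

It remains to exclude small clusters lying far apart. The first step is a comparison of products in the manner of Carnot's theorem on transversals.

\begin{proposition}\label{prop:distance}
Let \(G\) be a factor of \(Q\) of degree \(k\ge2\). Let \(\Phi',\Phi''\) be nonzero relations of multiplicity \(k-1\), supported in \(T\cap\{G=0\}\). Suppose each of \(x,y,z\) varies by at most \(D=\kappa k\) on either support, where \(\kappa\ge2\). Then the distance between the supports is \(O_\kappa(k)\).
\end{proposition}

\begin{proof}
A polynomial \(\Phi\) supported in \(T\) has multiplicity \(m\) exactly when \((X+Y+Z)^m\) divides \(\sum_p(-1)^z\Phi_pX^xY^yZ^z\). The three coordinates therefore play symmetric roles. By Lemma~\ref{lem:sides}, \(G\) has degree \(k\) on every line parallel to a side.

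\emph{The first rows.} Write \(\Phi'=X^{x_0}\ell^{k-1}\Psi\) with \(\Psi(0,Y)\ne0\). The coefficient of \(X^{x_0}\) is \((Y-1)^{k-1}\Psi(0,Y)\), and it has at most \(k\) terms. A nonzero polynomial with a root of multiplicity \(j\) at \(1\) has more than \(j\) terms, so \(\Psi(0,1)\ne0\). For \(0\le i<k\), the coefficient of \(X^{x_0+i}\) then has a root of multiplicity exactly \(k-1-i\) at \(1\). Hence the row \(x=x_0+i\) contains at least \(k-i\) support points. The same holds for \(y,z\) and for \(\Phi''\).

Translate the coordinates so that their minima on the first support are zero, and let \(\alpha,\beta,\gamma\) be the minima on the second. Then \(|\alpha+\beta+\gamma|\le3D\). Two of the three numbers have the same weak sign. Permuting the coordinates and exchanging the relations if necessary, we may assume \(0\le\alpha\le\beta\). It suffices to bound \(\beta\), and we suppose \(\beta>D\). For \(0\le i<k\),
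\begin{equation}\label{eq:rows}
\begin{gathered}
G(i,\cdot)\text{ has at least }k-i\text{ zeros in }[0,D],\\
G(\alpha+i,\cdot)\text{ has at least }k-i\text{ zeros in }[\beta,\beta+D].
\end{gathered}
\end{equation}
Counting the zeros of \(G(\alpha,\cdot)\) shows that \(\alpha\ge k\). Likewise, the zeros \(x_1,\dots,x_k\) of \(G(\cdot,0)\) are distinct integers in \([0,D]\), and all zeros of \(G(\cdot,\beta)\) lie in \([\alpha,\alpha+D]\).

\emph{Comparison of products.} Normalise the coefficient of \(y^k\) in \(G\) to \(1\), and let \(\omega\) be the modulus of the coefficient of \(x^k\). Factorising \(G\) along the four lines \(x=0,\alpha\) and \(y=0,\beta\) gives
\begin{equation}\label{eq:carnot}
\omega\alpha^k\le|G(0,\beta)|\le\beta^k\le|G(\alpha,0)|=\omega\prod_{j=1}^k|\alpha-x_j| .
\end{equation}
Since \(k\ge2\), some \(x_j\) is positive, and \eqref{eq:carnot} fails if \(\alpha\ge D\). Therefore \(k\le\alpha<D\) and \(\omega\ge(\beta/D)^k\).

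\emph{A bound for the coefficients.} Let \(y_j(x)\) be the zeros of \(G(x,\cdot)\), and write
\[
\Gamma_x(w):=\prod_{j=1}^k\Bigl(1-\frac{y_j(x)}\beta w\Bigr)=\sum_{r=0}^k\sigma_r(x)w^r .
\]
Here \(\sigma_r\) is a polynomial of degree at most \(r\). Let \(H_r\) be the maximum of \(|\sigma_j(x)|\) over \(j\le r\) and \(0\le x\le2D\), so that \(H_0=1\).

Fix \(1\le r\le k\), put \(h=\lfloor r/2\rfloor\) and \(\tau=r/(4k)\), and use the submultiplicative norm \(\|\sum a_jw^j\|=\sum|a_j|\tau^j\). Let \(x\) be one of the \(2h+2>r\) distinct nodes \(0,\dots,h\) and \(\alpha,\dots,\alpha+h\). By \eqref{eq:rows}, \(\Gamma_x=\Gamma'\Gamma''\), where \(\Gamma'\) consists of \(k-h\) factors with \(|y_j|\le2\beta\), and \(\deg\Gamma''\le h\). Both \(\|\Gamma'\|\) and \(\|1/\Gamma'\|\) are at most \((1-2\tau)^{-k}\le{\rm e}^r\). As \(\Gamma''\) is a truncation of the series \(\bigl(\sum_{j\le h}\sigma_j(x)w^j\bigr)/\Gamma'\), we get \(\|\Gamma_x\|\le2{\rm e}^{2r}H_h\). At the nodes, therefore,
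\[
|\sigma_j(x)|\le2{\rm e}^{2r}(4k/r)^rH_h,\qquad j\le r .
\]
Lagrange interpolation from \(r+1\) distinct integer nodes to \([0,2D]\) costs a factor of at most
\[
\sum_{i=0}^r\frac{(2D)^r}{i!\,(r-i)!}\le\Bigl(\frac{4{\rm e}D}r\Bigr)^r .
\]
So \(H_r\le(C_1k/r)^{2r}H_{\lfloor r/2\rfloor}\), with \(C_1\ge{\rm e}\) depending only on \(\kappa\). The factor \((C_1k/r)^{2r}\) increases on \(0<r\le k\), and iteration yields
\[
H_k\le\prod_{j\ge0}(C_12^j)^{2k/2^j}=C_2^k .
\]

\emph{Forced zeros.} By Landau's inequality for the Mahler measure,
\[
\prod_j\max\bigl(1,|y_j(i)|/\beta\bigr)\le\sum_r|\sigma_r(i)| .
\]
Together with \eqref{eq:rows}, this gives for integers \(0\le i<k\)
\[
|G(i,0)|=\prod_j|y_j(i)|\le\beta^k(D/\beta)^{k-i}(2C_2)^k .
\]
On the other hand, if \(G(i,0)\ne0\), the numbers \(i-x_j\) are distinct nonzero integers, and
\[
|G(i,0)|\ge\omega\,k!\,2^{-k}\ge\beta^k(2{\rm e}\kappa)^{-k}.
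\]
Choose \(0<\delta\le\frac12\) with \(\kappa^\delta<{\rm e}^{1/(9\kappa)}\), and suppose \((\beta/D)^\delta>4{\rm e}\kappa C_2\). Then every integer \(0\le i\le(1-\delta)k\) is one of the \(x_j\). There are at most \(\delta k\) other zeros, and each has \(|1-x_j/\alpha|\le\kappa\). Since \(\sum_{0\le i\le k/2}i\ge k^2/9\) and \(k\le\alpha<\kappa k\),
\[
\prod_j|1-x_j/\alpha|\le{\rm e}^{-k/(9\kappa)}\kappa^{\delta k}<1 .
\]
This contradicts \eqref{eq:carnot}. Hence \(\beta/D\) is bounded in terms of \(\kappa\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let \(G\) be an irreducible factor of degree \(k\ge2\), and take the relation of Lemma~\ref{lem:factor}. Its restriction to each cluster of its support has multiplicity \(k-1\). By Proposition~\ref{prop:size} the clusters have diameter \(O(k)\), and by Proposition~\ref{prop:distance} any two of them are at distance \(O(k)\). The support meets all three sides of \(T\), so one of \(x,y,z\) varies on it by at least \((d-1)/2\). Therefore \(d=O(k)\).
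\end{proof}

\section{Examples and sharpness}\label{sec:examples}

For \(d\ge4\) the polynomial \(Q\) has a nonlinear factor, of degree at most \(d\). So the order of the bound in Theorem~\ref{thm:main}(ii) cannot be improved. The exception for linear factors is also necessary.

\begin{example}[Linear factors]
No nonzero polynomial of degree less than \(d\) vanishes on \(T\), so \(Q\) is determined by its top form, which is the homogenisation of \(P\) up to sign. If this form changes sign under a transposition of \(x,y,z\), so does \(Q\), and \(Q\) vanishes on a median of the triangle. The factors \(2-t\), \(1+t\), \(1-2t\) correspond to \(y-z\), \(x-z\), \(y-x\), while \(1-t+t^2\) is invariant. Thus the signed cofactors
\[
P(t)=(2-t)(1+t)(1-2t)(1-t+t^2)^j
\]
give three linear factors for every odd \(d\ge3\). The case \(j=0\) is the exceptional cubic found in \cite{Gnedin}.

For a probability density, take the Topp--Leone prior \(f\propto t^{\nu-1}(1-t)(2-t)^{\nu-1}\) with even \(\nu\). The same argument shows that \(Q\) has the factor \(A+2B+2\nu+2\).
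\end{example}

\begin{example}[Two nonlinear factors]
For \(d=4\), the six points of \(T\) on the sides other than the vertices lie on the conic \(xy+yz+zx=2\). The three vertices and the centre lie on the conic \(2xy=z(x+y)\). Both conics are nonsingular. Their product corresponds to \(P=(1-t+t^2)(1+2t-2t^2)\), with \((c_0,\dots,c_4)=(1,5,6,5,1)\). Dividing by the binomial coefficients gives the rank odds \(4:5:4:5:4\), and the rule is \eqref{eq:five}.
\end{example}

\begin{remark}
We have not computed \(C\), and the proof would give a very large value. We do not know whether two nonlinear factors can occur for arbitrarily large \(d\). By Theorem~\ref{thm:main}, both would need to have degree proportional to \(d\).
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCN} G. Binyamini, R. Cluckers and D. Novikov, Bounds for rational points on algebraic curves, optimal in the degree, and dimension growth, \emph{Int. Math. Res. Not.} (2024).

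\bibitem{BN} A. Bishnoi and S. Nene, Covering half-grids with lines and planes, arXiv:2501.11156.

\bibitem{BP} E. Bombieri and J. Pila, The number of integral points on arcs and ovals, \emph{Duke Math. J.} 59 (1989), 337--357.

\bibitem{CGKPS} A. Chattopadhyay, B. Grenet, P. Koiran, N. Portier and Y. Strozecki, Computing the multilinear factors of lacunary polynomials without heights, arXiv:1311.5694.

\bibitem{DKR} J. P. D'Angelo, \v S. Kos and E. Riehl, A sharp bound for the degree of proper monomial mappings between balls, \emph{J. Geom. Anal.} 13 (2003), 581--593.

\bibitem{DL} J. P. D'Angelo and J. Lebl, Pfister's theorem fails in the Hermitian case, arXiv:1010.3215.

\bibitem{Davis} E. D. Davis, Complete intersections of codimension 2 in \(\mathbb P^r\): the Bezout--Jacobi--Segre theorem revisited, \emph{Rend. Sem. Mat. Univ. Politec. Torino} 43 (1985), 333--353.

\bibitem{DY} P. Diaconis and D. Ylvisaker, Conjugate priors for exponential families, \emph{Ann. Statist.} 7 (1979), 269--281.

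\bibitem{EGH} D. Eisenbud, M. Green and J. Harris, Cayley--Bacharach theorems and conjectures, \emph{Bull. Amer. Math. Soc.} 33 (1996), 295--324.

\bibitem{Gnedin} A. Gnedin, Exchangeable testing against an unknown benchmark, arXiv:2608.04838 (2026).

\bibitem{IMO} 66th International Mathematical Olympiad (2025), Problem 1.

\bibitem{LP} J. Lebl and H. Peters, Polynomials constant on a hyperplane and CR maps of hyperquadrics, arXiv:0910.2673.

\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Polya} G. P\'olya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, \emph{Trans. Amer. Math. Soc.} 24 (1922), 312--324.

\end{thebibliography}

\end{document}
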